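# On the Capacity of the Oversampled Wiener Phase Noise Channel with Phase Noise Known at the Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the oversampled Wiener phase noise (OWPN) channel, each input symbol is held for $L$ samples, and each sample is rotated by a Wiener phase and observed in additive white Gaussian noise (AWGN). This paper studies the case in which the transmitter, but not the receiver, knows the phase noise exactly and in advance. One symbol cannot undo $L$ different rotations, so it is not clear whether the known impairment is harmless, as it is in Costa's dirty paper channel. We derive (i) upper bounds that allow non-causal knowledge and rest on an entropic uncertainty relation, and (ii) two lower bounds that use only the phases of the current symbol. For independent uniform phases, they give the capacity to within an absolute constant for all $L$ and all average powers $P\ge1$. When $L\le P$, this capacity is $\min\{\log P,\frac32\log P-\log L\}+O(1)$. For Wiener phases, with $L=\lfloor P^\alpha\rfloor$ and frequency noise variance $P^\beta$, they give the entire generalized degrees of freedom (GDoF) region. The GDoF equal (i) $1$ if $\beta<\min\{\alpha,1\}$ or $\alpha\le\frac12$, (ii) $\frac32-\alpha$ if $\frac12\le\alpha\le1$ and $\beta\ge\alpha$, and (iii) $[1-\min\{\alpha,\beta\}/2]^+$ if $\alpha,\beta\ge1$. In particular, they are discontinuous in $\beta$ for every $\alpha>\frac12$.

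## I. Introduction

Phase noise is usually treated as a problem for the receiver. When it originates in the transmit oscillator, however, the transmitter can in principle measure it, and a delay line in front of the modulator gives it time to react. Costa [1] showed that additive interference known only at the transmitter causes no loss of capacity. We ask whether the same is true of phase noise.

With one sample per symbol, the transmitter simply counter-rotates each symbol. The question has content only when the phase moves faster than the modulator, as in the OWPN channel studied by Barletta and Rini [2]. There the transmitter sees $L$ phases per symbol and controls a single complex number. It can align one sample, but that sample carries only a fraction $1/L$ of the energy. To use the others, it must cooperate with a receiver that does not know how they are rotated.

We show that such cooperation is possible and find its limit. For independent uniform phases, the loss with respect to the AWGN capacity stays bounded as $P\to\infty$ if and only if $L=O(\sqrt P)$. For $\sqrt P\le L\le P$, phase modulation contributes $\log(P/L)+O(1)$, twice the leading term obtained by aligning one sample. For sufficiently slow Wiener phases, the loss vanishes for every $L$.

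### Literature Review

Three lines of work are relevant.

• *Phase noise unknown at both ends.* Lapidoth [3] obtained the pre-log $1/2$ for symbol-rate models. Ghozlan and Kramer [4] showed that oversampling achieves $3/4$, and upper bounds followed in [5], [6]. The two-parameter GDoF region was introduced and partly determined in [2]. Recent work such as [7] develops compensation at the receiver.

• *States known at the transmitter.* The causal and non-causal problems were solved for memoryless channels by Shannon [8] and by Gel'fand and Pinsker [9]. Dithered modulo precoding for additive states is studied in [10]. Rini and Shamai [11] consider a dirty paper channel with phase fading, but their phase multiplies the interference and is known at the receiver only. To our knowledge, the OWPN channel with an informed transmitter has not been studied.

• *Phase estimation.* Our converse borrows from the proof of the Heisenberg limit by Hall, Berry, Zwierz and Wiseman [12], who combine the uncertainty relation of [13] with a maximum entropy bound. Our precoders use two ideas from estimation: resolving ambiguities through dyadic multiples of a phase [14], and averaging unwrapped phases [15].

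### Contributions

• **Capacity upper bounds.** We bound the information that a state-dependent common rotation can convey through independent uniform phases. The bound depends on the signal-to-noise ratio (SNR) per sample and not on the number of samples. We then extend the converse to Wiener phases with frequency noise variance $\sigma^2\ge\min\{L,P\}$.

• **Capacity lower bounds.** We give two explicit symbol-by-symbol precoders. As $P\to\infty$, the first attains the AWGN capacity to within $o(1)$ if $L=o(\sqrt P)$, whatever the value of $\sigma^2$. The second does so if $\sigma^2\le\min\{L,P\}/\log^7P$.

• **Generalized degrees of freedom region.** We determine the GDoF for all $\alpha\ge0$ and $\beta\in\mathbb R$. Knowing the phases of the current symbol is enough to attain them.

### Organization

Sec. II defines the model and Sec. III recalls known results. Secs. IV and V contain the upper and lower bounds. Sec. VI combines them, and Sec. VII concludes.

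### Notation

Logarithms are natural, $[x]^+=\max\{x,0\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Vectors are bold, $\mathbf 1$ is the all-ones vector, and $e^{j\boldsymbol\theta}$ and $\angle\mathbf y$ are taken entrywise. We write $H$, $h$ and $\mathrm{KL}$ for entropy, differential entropy and relative entropy. The letter $c$ denotes a positive absolute constant that may change between occurrences.

## II. System Model

### A. The OWPN and ONC Channels

As in [2], the output for the $m$-th symbol is
$$
\mathbf Y_m=X_m e^{j\boldsymbol\Theta_m}+\mathbf W_m\in\mathbb C^L,\qquad m=1,\dots,M. \tag{1}
$$
The noise entries are independent and identically distributed (i.i.d.) $\mathcal{CN}(0,2)$. Read in order, the entries of $\boldsymbol\Theta_1,\boldsymbol\Theta_2,\dots$ form a random walk with a uniform initial phase and $\mathcal N(0,\sigma^2/L)$ increments.

The value $\sigma^2=\infty$ denotes the oversampled non-coherent (ONC) channel, in which the phases are i.i.d. uniform. We write $\mu$ for the law of $\boldsymbol\Theta_1$ on $\mathbb T^L$.

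### B. Capacity and Degrees of Freedom

The decoder sees only the outputs. The power constraint is
$$
\frac1M\sum_m\mathsf E|X_m|^2\le \frac PL ,
$$
where the expectation is over the message and the phases. We consider two capacities under vanishing average error probability:

- $\mathcal C_{\rm GP}$, when $X_m$ may depend on the message and on all of $\boldsymbol\Theta_1,\dots,\boldsymbol\Theta_M$;
- $\mathcal C_{\rm sym}$, when $X_m$ may depend on the message and on $\boldsymbol\Theta_m$ only.

Revealing the phases to the receiver gives
$$
\mathcal C_{\rm sym}\le\mathcal C_{\rm GP}\le\mathcal C_{\rm AWGN}=\log(1+P/2). \tag{2}
$$
The GDoF with an informed transmitter are $D_{\rm T}(\alpha,\beta)=\lim_{P\to\infty}\mathcal C_{\rm GP}/\log P$, with $L=\lfloor P^\alpha\rfloor$ and $\sigma^2=P^\beta$. We write $D(\alpha,\beta)$ for the GDoF with an uninformed transmitter.

Our bounds are expressed through
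$$
\Omega(P,N)=\frac12\log\Big(1+\frac{P^2}{P+N}\Big)+\log\Big(1+\frac PN\Big). \tag{3}
$$
The two terms correspond to amplitude and phase modulation, and $N$ counts the effectively independent phases in a symbol. The function $\Omega$ increases in $P$ and decreases in $N$. For $s\ge1$,
$$
\max\{\Omega(sP,N),\,\Omega(P,N/s)\}\le\Omega(P,N)+2\log s. \tag{4}
$$

## III. Known Results

The first result is used only for comparison.

**Theorem 1 ([2, Sec. VI]).** *With an uninformed transmitter,*
$$
D(\alpha,\beta)\le\frac12+\Big[\min\Big\{\frac{\alpha-\beta}2,\frac{1-\beta}4,\frac12\Big\}\Big]^+,
$$
*and $D(\alpha,\beta)\ge[1-\alpha/2]^+$ for $\alpha\ge1$.*

**Theorem 2 (Gel'fand–Pinsker converse [9], [16, Ch. 7]).** *Consider a memoryless channel with an average input cost constraint and i.i.d. states $S$, known non-causally to a possibly randomized encoder. Its capacity is at most $\sup\{I(U;Y)-I(U;S)\}$. The supremum is over laws of $(U,X)$ given $S$ that meet the cost constraint, with $U-(X,S)-Y$ a Markov chain.*

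The proof uses only Fano's inequality and the Csiszár sum identity. It applies to our continuous alphabets because the power constraint and the Gaussian noise make all the information terms finite.

## IV. Capacity Upper Bounds

### A. Preliminaries

**Proposition 1 (Entropic uncertainty on the circle [13]).** *If $v(\phi)=\sum_{n\in\mathbb Z}v_ne^{jn\phi}$ and $\sum_n|v_n|^2=1$, then*
$$
\frac1{2\pi}\int_0^{2\pi}|v|^2\log|v|^2\,d\phi\le-\sum_n|v_n|^2\log|v_n|^2 .
$$

Next, let $\mathsf P$ and $\mathsf Q$ be compactly supported laws on $\mathbb C^n$. Let $f_t$ and $q_t$ be their densities after the addition of $\sqrt t\,\mathbf W$, which has variance $t$ per real dimension. Put $\psi_t=\sqrt{f_t/q_t}$ and $\mathcal K(t)=\mathrm{KL}(f_t\|q_t)$.

**Proposition 2 ([17], [18, Cor. 1]).** *For $t>0$,*
$$
\mathcal K'(t)=-2\int|\nabla\psi_t|^2q_t. \tag{5}
$$
*If $\mathsf Q$ is supported in a ball of radius $a$, or is a product of such laws, then*
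$$
\mathcal K(t)\le-6(4a^2+t)e^{4a^2/t}\,\mathcal K'(t). \tag{6}
$$

Here (5) is de Bruijn's identity for relative entropy. Inequality (6) is the log-Sobolev inequality of [18], which tensorizes over products.

The vector $2t\nabla\log\psi_t$ is the difference of two bounded posterior means. Hence $\psi_t$ and $\nabla\psi_t$ grow at most exponentially, while $q_t$ has Gaussian tails. This justifies the integrations below.

We also use two maximum entropy bounds. If $J$ is integer valued and $\mathsf E|J|\le\nu$, comparison with the law $\tanh(s/2)e^{-s|n|}$ gives $H(J)\le s\nu+\log(1+2/s)$ for all $s>0$. The choices $s=1/\nu$ and $s=\sqrt{2/\nu}$ give
$$
H(J)\le\min\{1+\log(1+2\nu),\ \sqrt{8\nu}\}. \tag{7}
$$

Finally, we relax the functional in Th. 2. For any triple $(U,X,\mathbf S)$ independent of $\mathbf W$, with $\mathsf E|X|^2<\infty$, put $\mathbf Y=Xe^{j\mathbf S}+\mathbf W$ and
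$$
\Gamma=I(U;\mathbf Y)-\mathsf E\,\mathrm{KL}(P_{\mathbf S|U}\|\mu).
$$
We do not require $\mathbf S\sim\mu$. When this does hold, $\Gamma=I(U;\mathbf Y)-I(U;\mathbf S)$. Let $G_\mu(p)$ be the supremum of $\Gamma$ under the peak constraint $L|X|^2\le p$. In bounding $\Gamma$ we may assume that the relative entropy term is finite.

**Lemma 1 (Three reductions).**

*(a) Let $K$ be discrete, with $(U,X,\mathbf S,K)$ independent of $\mathbf W$, and let $\Gamma_k$ be the value of $\Gamma$ conditional on $K=k$. Then $\Gamma\le H(K)+\mathsf E\,\Gamma_K$.*

*(b) Let $\hat X$ be a function of $X$ with $L|X-\hat X|^2\le1$. Replacing $X$ by $\sqrt2\hat X$ lowers $\Gamma$ by at most $1$.*

*(c) If $G_\mu(kP)\le A+A'k$ for all integers $k\ge1$, where $A'\ge0$, then $\mathcal C_{\rm GP}\le A+2A'+\log4$.*

*Proof.* (a) Combine $I(U;\mathbf Y)\le I(U;K)+I(U;\mathbf Y|K)$ with
$$
\mathsf E\,\mathrm{KL}(P_{\mathbf S|U,K}\|\mu)-\mathsf E\,\mathrm{KL}(P_{\mathbf S|U}\|\mu)=I(K;\mathbf S|U)\le H(K|U). \tag{8}
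$$

(b) Split $\mathbf W$ into independent halves $\mathbf W'$ and $\mathbf W''$. Then $\mathbf Y$ is the sum of $\mathbf Y'=\hat Xe^{j\mathbf S}+\mathbf W'$ and $\mathbf Y''=(X-\hat X)e^{j\mathbf S}+\mathbf W''$. Therefore
$$
I(U;\mathbf Y)\le I(U;\mathbf Y')+I(X,\mathbf S;\mathbf Y'')\le I(U;\sqrt2\,\mathbf Y')+L\,\mathsf E|X-\hat X|^2 .
$$

(c) Let $\Psi_m$ be i.i.d. uniform phases. Rewrite (1) with state $\mathbf S_m=\boldsymbol\Theta_m+(\Psi_m-\Theta_{m,1})\mathbf 1$ and input $X_me^{j(\Theta_{m,1}-\Psi_m)}$. The new states are i.i.d. with law $\mu$, and the encoder is a randomized function of them and of the message. Thus Th. 2 applies.

For any admissible law in Th. 2, the variable $K=1+\lfloor L|X|^2/P\rfloor$ has $\mathsf EK\le2$, so $H(K)\le\log4$. Also $\Gamma_k\le G_\mu(kP)$. Now apply (a). ∎

### B. Main Results

Let $Q_a$ be the law of $ae^{j\mathbf S}+\mathbf W$ when $\mathbf S$ is uniform on $\mathbb T^L$. The next lemma limits how far a state-dependent rotation can move the output away from $Q_a$. Its bounds do not involve $L$.

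**Lemma 2 (Dimension-free rotation bound).** *Let $\mu$ be uniform on $\mathbb T^L$. Let $(X,\mathbf S)$ have any joint law with $|X|=a$, and put $d=\mathrm{KL}(P_{\mathbf S}\|\mu)$. Then*
$$
\mathrm{KL}(P_{\mathbf Y}\|Q_a)\le d+1+\log(3+4a^2). \tag{9}
$$
*If $a\le1$, then also, with $\tau=e^{-4}/15$,*
$$
\mathrm{KL}(P_{\mathbf Y}\|Q_a)\le a^\tau(d+3). \tag{10}
$$

*Proof.* Assume $a>0$ and $d<\infty$. In Prop. 2, let $\mathsf P$ be the law of $Xe^{j\mathbf S}$, and let $\mathsf Q$ be the product of $L$ uniform laws on the circle of radius $a$. We must bound $\mathcal K(1)$. In the first three steps we fix $t\in(0,1]$ and omit it from the notation.

• *Averaging over rotations.* Let $\bar f(\mathbf y)$ be the average of $f(e^{j\phi}\mathbf y)$ over $\phi$. Since $\bar f/q$ is rotation invariant,
$$
\mathcal K=\mathrm{KL}(f\|\bar f)+\mathrm{KL}(\bar f\|q).
$$
The density $\bar f$ is that of $ae^{j\Psi}e^{j\mathbf S}+\sqrt t\,\mathbf W$, with $\Psi$ uniform and independent of $\mathbf S$. The same channel from $\mathbf S$ maps $\mu$ to $q$. Data processing gives
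$$
\mathcal K-d\le\mathrm{KL}(f\|\bar f). \tag{11}
$$

• *Uncertainty relation.* Expand $\psi(e^{j\phi}\mathbf y)=\sum_n\psi_n(\mathbf y)e^{jn\phi}$. Then $\sum_n|\psi_n|^2=\bar f/q$, so $w_n=\int|\psi_n|^2q$ is a probability distribution on $\mathbb Z$.

For each $\mathbf y$, apply Prop. 1 to $v(\phi)=\psi(e^{j\phi}\mathbf y)\sqrt{q(\mathbf y)/\bar f(\mathbf y)}$, and average over $\mathbf y\sim\bar f$. The left side averages to $\mathrm{KL}(f\|\bar f)$. By concavity of entropy, the right side averages to at most $H(w)$. With $\nu=\sum_n|n|w_n$, (7) gives
$$
\mathrm{KL}(f\|\bar f)\le1+\log(1+2\nu). \tag{12}
$$

• *Bounding $\nu$ by Fisher information.* Write $y_i=\rho_ie^{j\theta_i}$ and expand in all $L$ angles:
$$
\psi=\sum_{\mathbf k\in\mathbb Z^L}u_{\mathbf k}(\boldsymbol\rho)e^{j\mathbf k\cdot\boldsymbol\theta}.
$$
The function $\psi_n$ collects the terms with $\sum_ik_i=n$. The density $q$ is a product of radial densities, so Parseval's identity gives
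$$
\int|\nabla\psi|^2q=\sum_{\mathbf k}\sum_i\int\Big(|\partial_{\rho_i}u_{\mathbf k}|^2+\frac{k_i^2}{\rho_i^2}|u_{\mathbf k}|^2\Big)q .
$$
By App. A, applied in the variable $\rho_i$, each term is at least $\frac{|k_i|}{4a^2+2t}\int|u_{\mathbf k}|^2q$. Since $\sum_i|k_i|\ge|\sum_ik_i|$, we conclude from (5) that
$$
2\nu\le-(4a^2+2)\,\mathcal K'(t). \tag{13}
$$

• *Integration in $t$.* Put $g=\mathcal K-d$ and $s=4a^2+2$. By (11)–(13),
$$
e^{g-1}\le1-sg'\qquad\text{on }(0,1].
$$
The positive function $z=e^{1-g}$ therefore satisfies $sz'\ge1-z$. Integrating from $t_0$ to $1$ and letting $t_0\to0$ gives $z(1)\ge1-e^{-1/s}\ge1/(1+s)$. This is (9).

For (10), rescale by $1/a$ and apply (9) with unit modulus. This gives $\mathcal K(a^2)\le d+1+\log7\le d+3$. For $t\ge a^2$, (6) gives $\mathcal K'\le-\mathcal K/(30e^4t)$. Hence $\mathcal K(1)\le a^\tau\mathcal K(a^2)$. ∎

The third step is where the circle differs from the real line. The Cauchy–Schwarz inequality alone gives $(\sum_ik_i)^2\le L\sum_ik_i^2$, which permits the full coherent gain $L$. Frequencies on a circle are integers, so also $|\sum_ik_i|\le\sum_ik_i^2$, whatever the value of $L$.

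**Theorem 3 (ONC capacity upper bound).** *Let $\mu$ be uniform on $\mathbb T^L$. Then $G_\mu(p)\le\Omega(p,L)+c$ for all $p>0$. Consequently the ONC channel satisfies*
$$
\mathcal C_{\rm GP}\le\Omega(P,L)+c .
$$

*Proof.* The second claim follows from the first by (4) and Lem. 1(c).

For the first, round $\sqrt L|X|$ down to an integer $K\in[0,\sqrt p]$ and keep the phase of $X$. By Lem. 1(b), at a cost of $1$ we may assume that
$$
|X|=K\sqrt{2/L}\le r,\qquad r=\sqrt{2p/L}.
$$
Define the absolute constant $r_0\in(0,1)$ by $2r_0^\tau=1$.

• *Case $r\ge r_0$.* Conditional on $K$, the modulus $a=|X|$ is constant, and $I(U;\mathbf Y)\le\mathsf E\,\mathrm{KL}(P_{\mathbf Y|U}\|Q_a)$. Apply (9) for each value of $U$. Lem. 1(a) then gives
$$
\Gamma\le\log(1+\sqrt p)+1+\log(3+8p/L).
$$
Since $L\le2p/r_0^2$, this is at most $\Omega(p,L)+c$.

• *Case $r<r_0$.* Condition on the coarser variable $K'=\lfloor rK\rfloor$. It takes at most $1+\sqrt2\,p/\sqrt L$ values, and each of them leaves at most $1+1/r$ values of $K$.

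Put $a=|X|$ and $b=(K'/r)\sqrt{2/L}$. Then $b\le a\le r$ and $a^2-b^2\le\sqrt{8/L}$. Under the conditional law given $K'$,
$$
\begin{aligned}
I(U;\mathbf Y)&\le\mathsf E\,\mathrm{KL}(P_{\mathbf Y|U,K}\|Q_b)\\
&\le2\,\mathsf E\,\mathrm{KL}(P_{\mathbf Y|U,K}\|Q_a)+8\\
&\le2r^\tau\big(\mathsf E\,\mathrm{KL}(P_{\mathbf S|U}\|\mu)+\log(1+1/r)+3\big)+8 .
\end{aligned}
$$
The second line is App. B, and the third follows from (10) and (8).

Since $2r^\tau\le1$ and $r^\tau\log(1+1/r)$ is bounded, each conditional value of $\Gamma$ is at most $c$. Lem. 1(a) gives $\Gamma\le\log(1+\sqrt2\,p/\sqrt L)+c$. As $p\le L$, this is at most $\Omega(p,L)+c$. ∎

We now turn to Wiener phases. We construct a better channel in which the phase process splits into short independent pieces, and then apply Th. 3.

**Theorem 4 (OWPN capacity upper bound).** *Let $P\ge1$, $\min\{L,P\}\le\sigma^2<\infty$ and $N=\min\{L,\sigma^2\}$. Then*
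$$
\mathcal C_{\rm GP}\le\Omega(P,N)+2\log\log(eN)+c .
$$

*Proof.* We bound $G_\mu(p)$. Divide the symbol into $B=\lceil L/\ell\rceil$ blocks of length $\ell=\lceil L/N\rceil$, the last possibly shorter. Then
$$
N/2\le B\le2N,\qquad B\ell\le2L,\qquad\ell\sigma^2/L\ge1 .
$$

• *Exchanging noise for erasures.* Define an auxiliary output $\tilde{\mathbf Y}$ as follows. The noise variance is halved. Each block is independently *erased* with probability $\epsilon$, which means that all its samples except the last are deleted. The receiver knows the erasure pattern.

If $\ell=1$, an erasure deletes nothing, and we take $\epsilon=1$. If $\ell>1$, then $N=\sigma^2\ge P$, and we take $\epsilon=e^{-24p/P}/24$.

In the latter case a noiseless block has squared norm at most $a^2=2p/P$. For $t\in[\frac12,1]$, the constant in (6) is at most $6e^{12a^2}=1/(4\epsilon)$. Any two laws of a noiseless block therefore satisfy
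$$
\mathcal K(1)\le e^{-2\epsilon}\mathcal K(\tfrac12)\le(1-\epsilon)\mathcal K(\tfrac12).
$$
Thus, in both cases, the auxiliary block channel gives at least as much output relative entropy as the true one, for every pair of input laws.

As in [19], this comparison extends to the whole symbol. Replace one block channel at a time, and apply the chain rule conditionally on the outputs of the other blocks. Taking as the two input laws those of $Xe^{j\mathbf S}$ with and without conditioning on $U$, we obtain
$$
I(U;\mathbf Y)\le I(U;\tilde{\mathbf Y}). \tag{14}
$$

• *Splitting the phase process.* We use the splitting construction for Markov chains [20]. For $2\le b\le B-1$, let $T_b=S_{b\ell}-S_{(b-1)\ell}\in\mathbb T$. Under $\mu$, this is a wrapped Gaussian of variance at least $1$. Its density $\varphi$ relative to the uniform law is therefore at least $\delta_0=\sqrt{2\pi}e^{-\pi^2/2}$.

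Using independent randomness, *mark* block $b$ with probability $\delta_0/\varphi(T_b)$. Under $\mu$, the marks are i.i.d. with probability $\delta_0$, and $T_b$ is uniform given that block $b$ is marked.

Place a *cut* at index $b\ell$ if block $b$ is both marked and erased. Partition the indices into intervals, called *clusters*, which start at index $1$ and at each cut. Define:

- $\Sigma$, which consists of the erasures, the marks, and the difference between each undeleted phase and the initial phase of its cluster;
- $\mathbf S'\in\mathbb T^B$, which lists the initial phases of the clusters, padded with independent uniform phases.

Under $\mu$, the phase $S_1$ and the increments of different blocks remain independent given the marks and erasures. The differences in $\Sigma$ involve only blocks without a cut, and each cut contributes an independent uniform $T_b$. Hence, under $\mu$, the vector $\mathbf S'$ has the uniform law $\mu'$ and is independent of $\Sigma$.

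Let $\mu_\Sigma$ be the law of $\Sigma$ under $\mu$. For an arbitrary law of $(U,X,\mathbf S)$, data processing and the chain rule give
$$
\mathsf E\,\mathrm{KL}(P_{\mathbf S|U}\|\mu)\ge I(U;\Sigma)+\mathrm{KL}(P_\Sigma\|\mu_\Sigma)+\mathsf E\,\mathrm{KL}(P_{\mathbf S'|U,\Sigma}\|\mu'). \tag{15}
$$

• *Reduction to the ONC channel.* Let $\Lambda$ be one plus the length of the longest run of blocks without a cut. Cluster $i$ has $m_i\le\Lambda\ell$ undeleted samples. Given $\Sigma$, these combine coherently into the sufficient statistic $\sqrt{2m_i}Xe^{jS_i'}+W_i$.

Together, these statistics are a degraded version of $\sqrt{2\Lambda\ell}\,Xe^{j\mathbf S'}+\mathbf W\in\mathbb C^B$, whose peak energy is at most $4\Lambda p$. Apply Th. 3 conditionally on $\Sigma$ and use (4):
$$
I(U;\tilde{\mathbf Y}|\Sigma)\le\mathsf E\,\mathrm{KL}(P_{\mathbf S'|U,\Sigma}\|\mu')+\Omega(p,N)+\mathsf E\log\Lambda^2+c. \tag{16}
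$$
Combining (14)–(16) with $I(U;\tilde{\mathbf Y})\le I(U;\Sigma)+I(U;\tilde{\mathbf Y}|\Sigma)$ yields
$$
\Gamma\le\Omega(p,N)+\mathsf E\log\Lambda^2-\mathrm{KL}(P_\Sigma\|\mu_\Sigma)+c\le\Omega(p,N)+\log\mathsf E_\mu\Lambda^2+c .
$$
The last step is the Donsker–Varadhan inequality.

Under $\mu$, a union bound gives $\Pr[\Lambda\ge n+3]\le Be^{-\epsilon\delta_0n}$. Hence $\mathsf E_\mu\Lambda^2\le c\,\epsilon^{-2}\log^2(eN)$, and
$$
G_\mu(p)\le\Omega(p,N)+2\log\log(eN)+48p/P+c .
$$
The theorem follows from (4) and Lem. 1(c). ∎

## V. Capacity Lower Bounds

Both schemes write a phase on the *average* of the sample phases. An average of $n$ angles is defined only modulo $2\pi/n$. The task is therefore to select a branch on which the transmitter and the noisy receiver usually agree. A branch is specified by a map $F$ from vectors of angles to $\mathbb T$ such that
$$
F(\boldsymbol\vartheta+\phi\mathbf 1)=F(\boldsymbol\vartheta)+\phi. \tag{17}
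$$

The code symbol is $U=Re^{j\Phi}\sim\mathcal{CN}(0,p)$, independent of the phase noise. In both schemes, (17) makes $Xe^{j\boldsymbol\Theta}$ a function of $U$ and of the phase increments within the current symbol. The channel from $U$ to $\mathbf Y$ is then memoryless, and
$$
\mathcal C_{\rm sym}\ge I(R;\mathbf Y)+I(\Phi;\mathbf Y|R).
$$
We compare these two rates with
$$
A_{\|}(p)=h(R)-\tfrac12\log(2\pi e),\qquad A_\angle(p)=\mathsf E\log R+\tfrac12\log(2\pi/e).
$$
Each equals $\frac12\log p$ plus a constant. Since $h(U)=h(R)+\log2\pi+\mathsf E\log R$, their sum is $\log(p/2)$.

For the amplitude, let $\lambda(x)=\int_0^\infty e^{-u}\log(1+x/u)\,du$. This function is increasing, tends to $0$ as $x\to0$, and satisfies $\lambda(x)\le1+\log(1+x)$.

**Lemma 3 (Amplitude rate).** *Let $\mathbf Z=\mathbf V+\mathbf W\in\mathbb C^B$, with the noise independent of everything else. Suppose that $\|\mathbf V\|=R\,1_{\mathcal G}$, where $\mathcal G$ is independent of $R$ and has probability $1-\varepsilon$. Then*
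$$
I(R;\mathbf Z)\ge A_\|(p)-\tfrac12\lambda(2B/p)-\tfrac14\lambda(2/p)-\tfrac12\varepsilon(p+4B).
$$

*Proof.* Put $\rho=\sqrt{R^2+2B}$, so that $h(\rho)=h(R)-\frac12\lambda(2B/p)$.

On $\mathcal G$ and given $\mathbf V$, the norm $\|\mathbf Z\|$ has second moment $\rho^2$. Its variance is at most $1$ by the Gaussian Poincaré inequality. Its mean square distance from $\rho$ is thus at most $2\rho(\rho-\sqrt{\rho^2-1})\le1+\rho^{-2}$. Off $\mathcal G$, we use $(\|\mathbf W\|-\rho)^2\le\|\mathbf W\|^2+\rho^2$.

Since $\rho^{-2}\le\frac12\log(1+2/R^2)$, it follows that
$$
\mathsf E(\|\mathbf Z\|-\rho)^2\le1+\tfrac12\lambda(2/p)+\varepsilon(p+4B).
$$
The Gaussian maximum entropy bound on $h(\rho|\mathbf Z)$ completes the proof. ∎

For the phase we need two facts. First, the angular noise $\zeta=\angle(1+W/v)\in(-\pi,\pi]$ has mean zero, and
$$
\mathsf E\zeta^2\le\omega(|v|)/|v|^2, \tag{18}
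$$
where $\omega$ is non-increasing, at most $2\pi^2$, and tends to $1$ at infinity. Indeed, for real $v>0$ we have $|v\zeta|\le\pi|W|$, and $v\zeta\to\Im\{W\}$ as $v\to\infty$. The limit follows by dominated convergence.

Second, if $\hat\Phi$ estimates the uniform phase $\Phi$ with mean square error at most $s$ modulo $2\pi$, then
$$
I(\Phi;\hat\Phi)\ge\log2\pi-\tfrac12\log(2\pi es). \tag{19}
$$

**Theorem 5 (Dyadic precoding lower bound).** *For all $P\ge1$, $L\ge1$ and $\sigma^2\in[0,\infty]$,*
$$
\mathcal C_{\rm sym}\ge\min\{\mathcal C_{\rm AWGN},\Omega(P,L)\}-c .
$$
*If $P\to\infty$ and $L^2/P\to0$, then $\mathcal C_{\rm AWGN}-\mathcal C_{\rm sym}\to0$ uniformly in $\sigma^2$.*

*Proof.* Take $p=P$ and an integer $1\le n\le L$. Let $m=\lfloor\log_2n\rfloor$ and $n_k=\lfloor n2^{k-m}\rfloor$. Then $n_0=1$, $n_m=n$ and $n_k-2n_{k-1}\in\{0,1\}$. For $1\le k\le m$, define
$$
\Delta_k(\boldsymbol\vartheta)=\sum_{i\le n_k}(\vartheta_i-\vartheta_1)-2\sum_{i\le n_{k-1}}(\vartheta_i-\vartheta_1).
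$$
The coefficients of $\Delta_k$ are integers. They sum to zero, and their squares sum to at most $4n_k$. For real vectors, telescoping gives
$$
\frac1n\sum_{i\le n}\vartheta_i=\vartheta_1+\frac1n\sum_{k=1}^m2^{m-k}\Delta_k(\boldsymbol\vartheta). \tag{20}
$$

Let $\langle x\rangle_\xi$ be the representative of $x$ modulo $2\pi$ in $[\xi,\xi+2\pi)$. The map
$$
F(\boldsymbol\vartheta)=\vartheta_1+\frac1n\sum_{k=1}^m2^{m-k}\langle\Delta_k(\boldsymbol\vartheta)\rangle_\xi
$$
is well defined on $\mathbb T^L$ and satisfies (17). The transmitter sends
$$
X=Ue^{-jF(\boldsymbol\Theta)}/\sqrt L .
$$
We average the rate over $\xi$ uniform on $[0,2\pi)$. Some fixed $\xi$ attains at least this average.

• *Rate of the amplitude channel.* Lem. 3 applies with $B=L$ and $\varepsilon=0$.

• *Rate of the phase channel.* We have $\angle\mathbf Y=\boldsymbol\Theta+(\angle X)\mathbf 1+\boldsymbol\zeta$. Given $R$, the $\zeta_i$ are i.i.d. and independent of $(\Phi,\boldsymbol\Theta,\xi)$, and they satisfy (18) with $|v|=R/\sqrt L$. Define integers $J_k$ by
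$$
\langle\Delta_k(\boldsymbol\Theta)+\Delta_k(\boldsymbol\zeta)\rangle_\xi=\langle\Delta_k(\boldsymbol\Theta)\rangle_\xi+\Delta_k(\boldsymbol\zeta)+2\pi J_k .
$$
By (17) and (20),
$$
F(\angle\mathbf Y)=\Phi+\frac1n\sum_{i\le n}\zeta_i+\frac{2\pi}n\sum_k2^{m-k}J_k \pmod{2\pi}. \tag{21}
$$
The number $|J_k|$ counts the points of $\xi+2\pi\mathbb Z$ in an interval of length $|\Delta_k(\boldsymbol\zeta)|$ that is independent of $\xi$. Therefore
$$
\mathsf E\big[|J_k|\,\big|\,R\big]=\frac{\mathsf E[|\Delta_k(\boldsymbol\zeta)|\mid R]}{2\pi}\le\frac{\sqrt{2n_kL}}R .
$$
By (7), the bound $n_k\le n2^{k-m}$, and $\mathsf ER^{-1/2}\le cP^{-1/4}$,
$$
H(\mathbf J|R)\le\sum_k\sqrt8\,(2n_kL)^{1/4}\,\mathsf ER^{-1/2}\le c\,(nL/P)^{1/4}.
$$
If $\mathbf J$ is known, (21) gives an estimate of $\Phi$ with mean square error at most $\omega(R/\sqrt L)L/(nR^2)$. Revealing $\mathbf J$ raises the rate by at most $H(\mathbf J|R)$. Thus, by (19),
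$$
I(\Phi;\mathbf Y|R,\xi)\ge A_\angle(P)-\frac12\log\frac Ln-\frac12\mathsf E\log\omega\Big(\frac R{\sqrt L}\Big)-c\Big(\frac{nL}P\Big)^{1/4}. \tag{22}
$$

• *Choice of $n$.* If $L^2/P\to0$, take $n=L$. All the loss terms in Lem. 3 and in (22) vanish, which proves the second claim.

If $L\le P$, take $n=\min\{L,\lfloor P/L\rfloor\}$. The total rate is at least
$$
\tfrac12\log P+\min\{\tfrac12\log P,\ \log(P/L)\}-c .
$$
If $L>P$, the second term of $\Omega(P,L)$ is at most $\log2$. Lem. 3 and the nonnegativity of capacity give the first term to within a constant. These two cases prove the first claim. ∎

The precoder makes only $\lfloor\log_2n\rfloor$ branch decisions, each perturbed by noise of order at most $\sqrt{nL/P}$. It can therefore combine up to about $P/L$ samples coherently, although the receiver is never told their relative phases. When the phase moves slowly, ordinary unwrapping removes this restriction.

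**Theorem 6 (Unwrapping lower bound).**

*(i) If $P\to\infty$ and $\sigma^2\le\min\{L,P\}/\log^7P$, then $\mathcal C_{\rm AWGN}-\mathcal C_{\rm sym}\to0$.*

*(ii) If $3\le P\le\sigma^2\le L$, then $\mathcal C_{\rm sym}\ge\Omega(P,\sigma^2)-\frac32\log\log P-c$.*

*Proof.* Put $\kappa=\log P$. We first describe a scheme for large $P$ and $\sigma^2\le\min\{L/\kappa^3,P^2\}$. Let
$$
B_0=(1+\sigma^2)\kappa^3,\qquad\ell=\lceil L/B_0\rceil,\qquad B=\lfloor L/\ell\rfloor,\qquad\eta=\kappa^{-1/2}.
$$
Then $1\le B\le B_0$, $B\ell\ge L(1-1/B_0)$ and $\ell\sigma^2/L\le2/\kappa^3$.

The receiver sums the samples in each of $B$ consecutive blocks of length $\ell$ and divides by $\sqrt\ell$. It obtains $\mathbf Z=X\mathbf s+\mathbf W\in\mathbb C^B$, where $s_b=\ell^{-1/2}\sum_{i\in\text{block }b}e^{j\Theta_i}$.

Let $\mathcal G$ be the event that, for every $b$, the phases of block $b$ and of the next block (if any) lie on an arc of length $\eta$. Over two blocks the walk has variance at most $4/\kappa^3$. The Gaussian maximal inequality at level $\eta/2$ gives
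$$
\varepsilon=\Pr[\mathcal G^c]\le2Be^{-\kappa^2/32},
$$
which decays faster than every power of $P$. On $\mathcal G$ we have $\sqrt\ell\cos\eta\le|s_b|\le\sqrt\ell$, and consecutive angles $\angle s_b$ differ by at most $\eta$.

Define the unwrapped average and the input by
$$
F(\boldsymbol\vartheta)=\vartheta_1+\sum_{b<B}\Big(1-\frac bB\Big)\langle\vartheta_{b+1}-\vartheta_b\rangle_{-\pi},\qquad X=1_{\mathcal G}\,\frac{Ue^{-jF(\angle\mathbf s)}}{\|\mathbf s\|}.
$$
The choice $p=P(1-1/B_0)\cos^2\eta=P(1-o(1))$ meets the power constraint.

• *Rate of the amplitude channel.* Lem. 3 gives
$$
I(R;\mathbf Y)\ge A_\|(p)-\tfrac12\lambda(2B_0/p)-o(1). \tag{23}
$$
Under the hypothesis of (i), $B_0\le2P/\kappa^4$ for large $P$, so this is $A_\|(p)-o(1)$.

• *Rate of the phase channel, under the hypothesis of (i).* Condition on $R=r\in[\sqrt P/\kappa,P]$. On $\mathcal G$, every $|Xs_b|$ is at least $r\cos\eta/\sqrt B\ge\kappa/2$.

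Except with probability at most $Be^{-\kappa^2/32}$, every $|W_b|$ is at most $\kappa/4$. Then every angular error $\zeta_b$ has magnitude at most $\pi/6$. No difference in $F$ wraps around, and
$$
F(\angle\mathbf Z)=\Phi+\frac1B\sum_b\zeta_b .
$$
Given $X\mathbf s$, the $\zeta_b$ are independent with mean zero. By (18), the mean square error modulo $2\pi$ is at most
$$
\frac{\omega(\kappa/2)}{r^2\cos^2\eta}+3\pi^2Be^{-\kappa^2/32}=\frac{1+o(1)}{r^2},
$$
uniformly in the stated range of $r$. By (19),
$$
I(\Phi;\mathbf Y|R=r)\ge\log r+\tfrac12\log(2\pi/e)-o(1).
$$
For other $r$ we bound the rate below by zero. These values contribute at most $o(1)$ to $A_\angle(p)$, because $\Pr[R<\sqrt P/\kappa]=O(\kappa^{-2})$ and $R$ has a Gaussian tail. Hence $I(\Phi;\mathbf Y|R)\ge A_\angle(p)-o(1)$, which proves (i).

• *Proof of (ii).* If $P$ is below an absolute constant or $\sigma^2>P^2$, then $\Omega(P,\sigma^2)\le c$ and there is nothing to prove. Otherwise we have
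$$
\mathcal C_{\rm sym}\ge\tfrac12\log\frac{P^2}{\sigma^2\kappa^3}-c .
$$
This follows from (23) if $L\ge\sigma^2\kappa^3$, and from Th. 5 if $L<\sigma^2\kappa^3$. Finally, $\Omega(P,\sigma^2)\le\frac12\log(P^2/\sigma^2)+c$ for $P\le\sigma^2\le P^2$. ∎

## VI. Generalized Degrees of Freedom Region

### A. Capacity and GDoF Characterization

**Corollary 1 (Approximate capacity).** *Let $\mathcal C$ denote either $\mathcal C_{\rm sym}$ or $\mathcal C_{\rm GP}$.*

*(i) For the ONC channel with $P\ge1$ and $L\ge1$,*
$$
\big|\mathcal C-\min\{\mathcal C_{\rm AWGN},\Omega(P,L)\}\big|\le c .
$$
*In particular, as $P\to\infty$, the loss $\mathcal C_{\rm AWGN}-\mathcal C$ is bounded if and only if $L=O(\sqrt P)$.*

*(ii) For the OWPN channel with $P\ge3$, $\sigma^2\ge\min\{L,P\}$ and $N=\min\{L,\sigma^2\}$,*
$$
\big|\mathcal C-\min\{\mathcal C_{\rm AWGN},\Omega(P,N)\}\big|\le2\log\log(P+N)+c .
$$

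*Proof.* The upper bounds are (2), Th. 3 and Th. 4. The lower bound is Th. 5 if $\sigma^2\ge L$, and Th. 6(ii) otherwise. The last claim in (i) follows by substituting (3). ∎

**Corollary 2 (GDoF with an informed transmitter).** *For all $\alpha\ge0$ and $\beta\in\mathbb R$,*
$$
D_{\rm T}(\alpha,\beta)=\begin{cases}
1, & \beta<\min\{\alpha,1\}\ \text{ or }\ \alpha\le\frac12,\\[3pt]
\frac32-\alpha, & \frac12\le\alpha\le1,\ \beta\ge\alpha,\\[3pt]
\big[1-\frac12\min\{\alpha,\beta\}\big]^+, & \alpha\ge1,\ \beta\ge1 .
\end{cases}
$$
*The same limit holds for $\mathcal C_{\rm sym}$. If $\beta<\min\{\alpha,1\}$ or $\alpha<\frac12$, both capacities equal $\log(1+P/2)-o(1)$.*

*Proof.* If $\beta<\min\{\alpha,1\}$, apply Th. 6(i) and (2). Otherwise Cor. 1(ii) applies, with $\log N/\log P\to\gamma=\min\{\alpha,\beta\}$. Then $\Omega(P,N)/\log P$ tends to $\frac32-\gamma$ for $\gamma\le1$, and to $[1-\gamma/2]^+$ for $\gamma\ge1$. The vanishing gap for $\alpha<\frac12$ is Th. 5. ∎

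### B. Discussion

*Remark 1.* By Th. 1, transmitter knowledge strictly increases the GDoF whenever $\beta>-1$ and $\min\{\alpha,\beta\}<1$. For a fixed oscillator ($\beta=0$), the pre-log rises from at most $3/4$ to $1$ at every $\alpha$. For $\beta\ge\alpha\ge1$, Cor. 2 equals the uninformed lower bound of Th. 1, so even non-causal knowledge adds no degrees of freedom.

*Remark 2.* For $\alpha>\frac12$, the function $D_{\rm T}$ drops by $\min\{\alpha,1\}-\frac12$ at $\beta=\min\{\alpha,1\}$. Ths. 4 and 6 locate the whole drop in the window
$$
\frac{\min\{L,P\}}{\log^7P}\le\sigma^2\le\min\{L,P\}.
$$
Below this window, the two terminals agree with high probability on how often the phase winds around the circle during a symbol. Above it, the correlation of the phase affects the GDoF only through $N$. We have not determined the capacity inside the window.

*Remark 3.* The ONC channel also describes one transmit antenna and $L$ receive antennas whose independent uniform phases are known only at the transmitter. Lem. 2 limits the array gain available to phase modulation to the order of the SNR at a single antenna, however large the array.

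## VII. Conclusion

We have determined the GDoF region of the OWPN channel when the phase noise is known exactly at the transmitter, and the corresponding capacity of the ONC channel to within a constant. Costa's conclusion holds asymptotically if $\beta<\min\{\alpha,1\}$ or $\alpha<\frac12$. It fails already in the pre-log if $\alpha>\frac12$ and $\beta\ge\min\{\alpha,1\}$.

Our absolute constants are large and have not been optimized. Noisy or delayed transmitter knowledge, and the amplitude fading that model (1) omits, remain to be studied.

## Appendix A: A Hardy Inequality for a Noisy Circle

In the proof of Lem. 2, each modulus $\rho_i$ has, under $q_t$, a density proportional to
$$
m(\rho)=\rho\,e^{-\rho^2/(2t)}I_0(a\rho/t),
$$
where $I_0$ is the modified Bessel function. We show that, for $a,t>0$ and every integer $k$,
$$
\int_0^\infty\Big(|u'|^2+\frac{k^2}{\rho^2}|u|^2\Big)m\,d\rho\ge\frac{|k|}{4a^2+2t}\int_0^\infty|u|^2m\,d\rho. \tag{24}
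$$
Here $u$ is smooth, and $u$ and $u'$ grow at most exponentially.

We may assume $k\ge1$. Let $\chi(\rho)=\frac12[1-a/\rho]^+$ and $b=k\chi/\rho$. The function $b$ is nonnegative, Lipschitz and zero near the origin.

Expand $\int|u'-bu|^2m\ge0$ and integrate the cross term by parts. The left side of (24) is then at least $\int V|u|^2m$, where
$$
V=\frac{k^2}{\rho^2}-b^2-b'-b\,\frac{m'}m .
$$
Since $I_0'\le I_0$, we have $m'/m\le1/\rho-(\rho-a)/t$. Hence
$$
V\ge\frac{k^2(1-\chi^2)}{\rho^2}-\frac{k\chi'}\rho+\frac{k\chi\,(\rho-a)}{t\rho}.
$$
For $\rho<a$, this is at least $k/a^2$. For $\rho>a$, use $k^2\ge k$, $\chi\le\frac12$ and $\chi'\le1/(2\rho)$ to obtain
$$
V\ge\frac k{\rho^2}\Big(\frac14+\frac{(\rho-a)^2}{2t}\Big)\ge\frac k{4a^2+2t}.
$$
The last step is the Cauchy–Schwarz inequality applied to $\rho=a+(\rho-a)$. This proves (24). ∎

## Appendix B: Changing the Reference Amplitude

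We show that, for $0\le a,b\le1$ and every law $\mathsf P$ on $\mathbb C^L$,
$$
\mathrm{KL}(\mathsf P\|Q_b)\le2\,\mathrm{KL}(\mathsf P\|Q_a)+L(a^2-b^2)^2. \tag{25}
$$

For one sample, the density of $Q_a$ relative to pure noise is $g_a(y)=e^{-a^2/2}I_0(a|y|)\ge e^{-1/2}$. Let $\mathsf E_0$ denote expectation under pure noise. Averaging Gaussian likelihood ratios over two independent uniform phases gives $\mathsf E_0[g_ag_b]=I_0(ab)$.

The one-sample chi-squared divergence therefore satisfies
$$
\mathsf E_0\frac{(g_a-g_b)^2}{g_b}\le\sqrt e\sum_{k\ge1}\frac{(a^{2k}-b^{2k})^2}{4^k(k!)^2}\le\frac{\sqrt e}3(a^2-b^2)^2,
$$
where we used $|a^{2k}-b^{2k}|\le k|a^2-b^2|$. Taking the product over the $L$ samples,
$$
\log\mathsf E_{Q_a}\frac{dQ_a}{dQ_b}\le L(a^2-b^2)^2 .
$$
The Donsker–Varadhan inequality now gives
$$
\mathsf E_{\mathsf P}\log\frac{dQ_a}{dQ_b}\le\mathrm{KL}(\mathsf P\|Q_a)+L(a^2-b^2)^2 .
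$$
Adding $\mathrm{KL}(\mathsf P\|Q_a)$ to both sides proves (25). ∎
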